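# Identification of Linear Causal Dynamics from Arbitrarily Slow Samples Using Non-Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous effects in a structural vector autoregression usually stand for influences that are faster than the measurements. We show that non-Gaussianity can recover these influences together with their time course. We consider stable linear networks in continuous time, driven by independent non-Gaussian Lévy processes of finite variance. Each lagged connection is an arbitrary delay kernel of bounded support, and strictly instantaneous effects are acyclic. Among feedforward networks of leaky integrators, the distribution of samples taken at any fixed interval, however long, determines the graph and every kernel. The same holds among networks with feedback that satisfy three regularity conditions, which are generic in a sense that we specify. The samples may be point values or time averages, and may contain Gaussian noise of unknown covariance. The result follows from a uniqueness theorem for multichannel blind deconvolution which assumes no band limit. It fails for Gaussian disturbances, and no finite order of cumulants suffices for it. We give a consistent estimator for bounded classes of feedforward networks without sensor noise. In a two-variable model, we show that the minimax timing error from $T$ samples is of order $1/\log T$, up to a factor $\log\log T$.

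**Keywords:** structural vector autoregression, non-Gaussianity, aliasing, blind deconvolution, delay equations, causality

## 1. Introduction

Causal analysis of time series often relies on measurements that are much slower than the system. Neurons interact within milliseconds and are imaged over seconds. Markets react within minutes and are recorded daily. Hyvärinen et al. (2010) addressed this with an autoregressive model that includes acyclic instantaneous effects, and proved that it is identifiable when the disturbances are independent and non-Gaussian. Everything that happens within one sampling interval is then summarized by one matrix.

This leaves open what did happen within the interval: whether an influence was direct, how long it took, and whether an excitation was followed by an inhibition. For methods based on covariances, such questions have long been known to have no unique answer in general (Sims, 1971; Phillips, 1973; Hansen and Sargent, 1983). It is thus natural to look for a minimal sampling rate for causal inference, as discussed by Butler et al. (2026). Non-Gaussianity is known to help for a first-order autoregression subsampled or aggregated by a known factor (Gong et al., 2015, 2017; Tank et al., 2019). In those models, however, all lagged influences have the same delay, and it is given in advance.

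Here, we let every connection be an unknown signed measure on a bounded interval of delays. We show that, with independent non-Gaussian disturbances of finite variance, identifiability needs no minimal sampling rate. Among feedforward networks of leaky integrators, samples at any interval determine all the kernels, with no exceptional parameter values. With feedback, the same is true within a generic class of stable networks. Thus, daily data can in principle distinguish a delay of one second from a delay of two.

The reason is that a non-Gaussian disturbance in continuous time has jumps. A jump leaves a pattern in the later samples which depends on when it occurred. The distribution of the data contains all these patterns, but without their times. We recover the times from the exponential decay of the patterns, which serves as a clock.

Section 2 defines the model, and Section 3 explains the role of non-Gaussianity in a simple case. Section 4 proves identifiability. Section 5 treats estimation and shows that high resolution can be statistically expensive. Section 6 examines the assumptions, Section 7 discusses extensions, and Section 8 concludes.

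## 2. A Non-Gaussian Structural Model in Continuous Time

### 2.1 Background and Notation

The model of Hyvärinen et al. (2010) for a vector $x(t)\in\mathbb R^n$ is

$$x(t)=\sum_{\tau=0}^k B_\tau x(t-\tau)+e(t),\tag{1}$$

with disturbances that are independent across variables and over time.

The continuous-time counterpart of an i.i.d. sequence is given by the increments of a Lévy process $L$. Such a process consists of a Brownian motion and a jump part. Its Lévy measure $\nu$ on $\mathbb R\setminus\{0\}$ gives the rate of jumps of each size, and $L$ is Gaussian exactly when $\nu=0$ (Sato, 1999). A non-Gaussian example is Brownian motion run on a random gamma clock, which corresponds to disturbances with a random variance. We write $\delta_\tau$ for the unit mass at $\tau$.

### 2.2 Definition of the Model

A *network* is defined by

$$dx(t)=B_0\,dx(t)+\Big(\int_{[0,k]}B(d\tau)\,x(t-\tau)\Big)dt+dL(t).\tag{2}$$

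The matrix $B_0$ contains the effects that are strictly instantaneous. The *kernel* $B$ is an $n\times n$ matrix of finite signed measures. Its entry $B_{ij}$ describes the influence of $x_j$ on $x_i$, with any mixture of sharp and distributed delays. The memory $k$ is finite but need not be known. Put

$$P(s)=s(I-B_0)-\int e^{-s\tau}B(d\tau).$$

We assume the following.

1. The $L_j$ are mutually independent Lévy processes with zero mean and finite variance.
2. The $L_j$ are *non-Gaussian*, so their Lévy measures $\nu_j$ are non-zero.
3. The graph of $B_0$ is acyclic. The graph of $B$ may have cycles.
4. The network is stable: $\det P(s)\ne0$ for $\operatorname{Re}s\ge0$.

The impulse response $H$ is zero for $t<0$. For $t\geq 0$ it is absolutely continuous, with

$$H(0)=(I-B_0)^{-1},\qquad (I-B_0)\dot H(t)=\int B(d\tau)H(t-\tau)\quad\text{for almost every }t>0.\tag{3}$$

Its Laplace transform is $P^{-1}$, and we denote its columns by $h_j$. The stationary solution of (2) is $x(t)=\int H(t-s)\,dL(s)$ (Basse-O'Connor et al., 2019).

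Call a function *negligible* if it is $o(e^{-Rt})$ as $t\to\infty$ for every $R$. We use two classical facts about delay equations. First, for every $R>0$ there is a finite expansion

$$h_j(t)=\sum_{-R\le\operatorname{Re}\lambda<0}p_{j,\lambda}(t)e^{\lambda t}+o(e^{-Rt}),\tag{4}$$

where the $\lambda$ are roots of $\det P$ and the $p_{j,\lambda}$ are vector polynomials (Hale and Verduyn Lunel, 1993, Chapter 7). We call $\lambda$ an *exponent* if some $p_{j,\lambda}\neq 0$. Second, a negligible solution of the delay equation in (3) vanishes after a finite time (Henry, 1970).

For a sampling interval $\Delta>0$ and $t\in\mathbb Z$, we observe either *point samples* or *averages*:

$$y(t)=x(t\Delta)+z(t)\qquad\text{or}\qquad y(t)=\frac1\Delta\int_{(t-1)\Delta}^{t\Delta}x(s)\,ds+z(t).$$

The sensor noise $z$ is any Gaussian sequence independent of $L$, possibly zero. Taking averages amounts to replacing $h_j(t)$ by $\Delta^{-1}\int_{t-\Delta}^t h_j(s)\,ds$. In (4), this multiplies the leading coefficient of each polynomial by $(1-e^{-\lambda\Delta})/(\lambda\Delta)\neq0$. So averaging preserves the exponents, and a linear combination of shifted responses is negligible exactly when its average is.

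### 2.3 Relation to Other Models

#### 2.3.1 Subsampled Autoregressive Models

The closest results are those of Gong et al. (2015, 2017) and Tank et al. (2019). They regard the disturbances at the unobserved time points as additional sources in an overcomplete independent component model, and we take this viewpoint from them. Their models are of first order, so the transition matrix over one sampling interval can be found and the past removed. In (2) the state is a whole segment of the trajectory, of which almost nothing is observed, and the unknown is infinite-dimensional. Their models are in discrete time and are not special cases of ours.

#### 2.3.2 Continuous-Time Models

For Lévy-driven state-space models, aliasing is commonly excluded by assuming $|\operatorname{Im}\lambda|<\pi/\Delta$ (Schlemm and Stelzer, 2012). Delay kernels have been estimated nonparametrically from continuous records (Reiß, 2002) and parametrically from samples (Küchler and Sørensen, 2013). Belomestny et al. (2019) estimate the Lévy measure from slow samples when the response is known. That higher-order statistics carry information about aliasing was observed by Hinich and Wolinsky (1988), who used the bispectrum to test for it. We know of no earlier result that identifies arbitrary delay kernels at a fixed sampling rate.

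## 3. Why Non-Gaussianity Reveals Fast Dynamics

Take $\Delta=1$ and consider a cause and its effect:

$$dx_1=-x_1dt+dL_1,\qquad dx_2=\Big(-x_2+\int b(d\tau)\,x_1(t-\tau)\Big)dt+dL_2.\tag{5}$$

Let $g=H_{21}$. Its Laplace transform is that of $b$ divided by $(s+1)^2$. From the samples we can compute

$$\varepsilon(t)=x_1(t)-e^{-1}x_1(t-1)=\int_{t-1}^te^{-(t-s)}dL_1(s).$$

If $L_1(1)$ has cumulants $\kappa_r$ of all orders, then for integers $q\ge0$ and $r\ge1$,

$$\operatorname{cum}\big(x_2(t+q),\underbrace{\varepsilon(t),\dots,\varepsilon(t)}_{r}\big)=\kappa_{r+1}\int_0^1g(q+u)e^{-ru}du.\tag{6}$$

A Gaussian disturbance supplies only the case $r=1$, which is one weighted average of $g$ in each interval. A non-Gaussian Lévy process has $\kappa_{r+1}>0$ for every odd $r$. By the Weierstrass theorem, these averages determine $g$.

In this example we knew which variable was the cause, and it supplied the known clock $e^{-u}$. In general the disturbances are mixed in every variable, their laws are unknown, and the exponents are visible only modulo $2\pi i/\Delta$. The clock must then be identified as well.

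## 4. Identifiability of the Model

### 4.1 Main Results

We first consider blind deconvolution with any number $m$ of sources:

$$y(t)=\sum_{j=1}^m\int h_j(t\Delta-s)\,dL_j(s)+z(t),\qquad t\in\mathbb Z.\tag{7}$$

The $L_j$ satisfy Assumptions 1 and 2, and $z$ is as above. The responses $h_j:\mathbb R\to\mathbb R^n$ are bounded, right-continuous, zero for $t<0$, and have expansions of the form (4) for all $R$. They need not come from a network. We call them *regular at* $\Delta$ if three conditions hold.

- **(R1) Persistence.** Each $h_j$ is non-zero almost everywhere on $(0,\Delta)$ and is not negligible.
- **(R2) No late merging.** If $j\ne l$, $d\ge0$, $c\in\mathbb R$ and $h_j(t)-c\,h_l(t-d)$ is negligible, then $d>0$ and this difference is zero for all $t\ge d$.
- **(R3) No resonance.** No two distinct exponents differ by an integer multiple of $2\pi i/\Delta$.

Condition (R3) is familiar from sampled control systems (Kalman et al., 1963). It excludes only countably many $\Delta$ and places no bound on the frequencies.

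**Theorem 1** *Suppose that two models of the form (7), both regular at $\Delta$, give the same law of $y$. Mark the second by primes. Then $m=m'$ and, after renumbering, there are constants $c_j\ne0$ such that $h_j'(t)=c_jh_j(t)$ for all real $t$, and $c_jL_j'$ has the same Lévy measure as $L_j$.*

**Theorem 2** *Suppose that two networks satisfy Assumptions 1–4 and are observed at interval $\Delta$, both by point samples or both by averages. Suppose that their responses, averaged in the second case, are regular at $\Delta$. If the observations have the same law, then the networks have the same $B_0$, the same kernel $B$, and the same Lévy measures.*

We call a network *feedforward* if the off-diagonal entries of $B_0$ and $B$ together form an acyclic graph, and each variable is a leaky integrator: $B_{ii}=-a_i\delta_0$ with $a_i>0$.

**Proposition 3**

*(a) A feedforward network is regular at every $\Delta$, for both point samples and averages.*

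*(b) A stable network whose kernel is concentrated at $0$ is regular for point samples whenever (R3) holds.*

*(c) Take any acyclic $B_0$ and any kernel $B$ on $[0,k]$, $k>0$. For almost every $(\theta,\beta)\in\mathbb R^2$, the network with kernel $\theta B+\beta I\delta_k$, if stable, is regular at all but countably many $\Delta$, for both point samples and averages.*

By (a), feedforward networks are identifiable at every sampling rate, without knowledge of the causal order. Part (c) is our sense of genericity. Stability is preserved near $(\theta,\beta)=(1,0)$, so every stable network is arbitrarily close to such regular networks with the same connections between distinct variables.

### 4.2 Proof of Theorem 1

Choose the time unit so that $\Delta=1$. Define the sequence

$$\Gamma_j(u)=\big(h_j(t+u)\big)_{t\in\mathbb Z},$$

which is the pattern left by a unit jump of $L_j$ at time $-u$.

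#### 4.2.1 The Law Determines the Patterns

Let $\Lambda$ be the sum over $j$ of the images of $\nu_j(dx)\,du$ under $(x,u)\mapsto x\Gamma_j(u)$, with $u\in\mathbb R$. It is a measure on sequences $w$, and is the Lévy measure on path space in the sense of Rosiński (2018).

Every finite block of $y$ is infinitely divisible. Its Lévy measure is the corresponding projection of $\Lambda$ with the origin removed (Rajput and Rosiński, 1989), and Gaussian terms do not affect it. The restriction of $\Lambda$ to $\{|w(0)|>\epsilon\}$ is finite, because $\int x^2d\nu_j\int|h_j|^2<\infty$. By uniqueness of the Lévy–Khintchine representation, the law of $y$ determines all finite-dimensional projections of this restriction, and hence the restriction itself.

The law therefore determines the restriction $\Lambda_0$ of $\Lambda$ to

$$\{w:\ w(0)\ne0,\ \ w(t)=0\text{ for all }t<0\}.$$

By (R1), and up to a null set of $u$, the sequence $\Gamma_j(u)$ lies in this set exactly when $0\le u<1$. Hence

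$$\Lambda_0=\sum_j\int_0^1\!\!\int\delta_{x\Gamma_j(u)}\,\nu_j(dx)\,du=\sum_j\int_0^1\!\!\int\delta_{x\Gamma'_j(u)}\,\nu'_j(dx)\,du.\tag{8}$$

This is a collection of patterns without the labels $j$, $x$ and $u$. A similar loss of sub-sample labels occurs in multi-reference alignment (Bendory et al., 2022). We recover them from the tails.

#### 4.2.2 The Tails of the Patterns

Fix $R$ so large that no response of either model is $o(e^{-Rt})$. Let $Z$ be the finite set of numbers $e^\lambda$, where $\lambda$ is an exponent of either model with $\operatorname{Re}\lambda\ge-R$. Let $V$ be the finite-dimensional space of real vector sequences

$$v(t)=\sum_{\mu\in Z}p_\mu(t)\mu^t,$$

with degrees at most the largest degree occurring in (4) for the two models.

No non-zero element of $V$ is $o(e^{-Rt})$. Indeed, finitely many consecutive entries define a norm on $V$, and all eigenvalues of the shift on $V$ have modulus at least $e^{-R}$. So for a sequence $w=v+o(e^{-Rt})$ with $v\in V$, we may define its tail $\mathcal Tw=v$. This map is linear. It is Borel on a Borel domain, because its graph is Borel.

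By (R3), each $\mu\in Z$ has at most one logarithm $\lambda(\mu)$ among the exponents of the first model, and at most one, $\lambda'(\mu)$, among those of the second. If one is missing, set it equal to the other. These choices respect complex conjugation, so

$$A(p\,\mu^t)=(\dot p+\lambda(\mu)p)\mu^t,\qquad A'(p\,\mu^t)=(\dot p+\lambda'(\mu)p)\mu^t$$

define real operators on $V$. They commute, their eigenvalues have negative real parts, and $e^A=e^{A'}$ is the shift. Put $v_j=\mathcal T\Gamma_j(0)$ and $v_j'=\mathcal T\Gamma_j'(0)$. These vectors are non-zero, and (4) gives

$$\mathcal T\Gamma_j(u)=e^{uA}v_j,\qquad\mathcal T\Gamma_j'(u)=e^{uA'}v_j'.\tag{9}$$

We may enlarge $R$ so that, in each model and for $j\ne l$ and $0\le d\le1$,

$$v_j=c\,e^{-dA}v_l\quad\Longrightarrow\quad h_j(t)-c\,h_l(t-d)\text{ is negligible}.\tag{10}$$

To see this, note that by (R3) the left side is equivalent to the difference being $o(e^{-Rt})$. For a given $d$, the constant $c$ is unique and does not depend on $R$. The set of $d\in[0,1]$ for which such a $c$ exists is the zero set of the analytic function $d\mapsto v_j\wedge e^{-dA}v_l$. It is therefore finite or all of $[0,1]$. These sets decrease with $R$, so they are eventually constant, which gives (10).

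By (10) with $d=0$ and (R2), the lines $\mathbb Rv_j$ are distinct. So are the lines $\mathbb Rv_j'$.

#### 4.2.3 The Two Models Have the Same Clocks

Let $N$ be the sum over $j$ of the images of $\nu_j$ under $x\mapsto xv_j$, and define $N'$ likewise. Write $e^{uA}N$ for the image of $N$ under $e^{uA}$. Apply $\mathcal T$ to (8), and add the images of the result under all non-negative powers of $e^A=e^{A'}$. This gives a measure

$$\rho=\int_0^\infty e^{uA}N\,du=\int_0^\infty e^{uA'}N'\,du$$

with a finite second moment.

Let $\mathcal F$ consist of the smooth functions $f$ on $V\setminus\{0\}$ whose derivatives of each order $q\ge 0$ are bounded by a constant times $|v|^{2-q}$. Define

$$Df(v)=\nabla f(v)^TAv,\qquad D'f(v)=\nabla f(v)^TA'v.$$

Both operators preserve $\mathcal F$, and they commute because $A$ and $A'$ do. Since $\int_0^\infty Df(e^{uA}v)\,du=-f(v)$, we have $\int Df\,d\rho=-\int f\,dN$, and likewise with primes. Consequently,

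$$\int D'f\,dN=-\int DD'f\,d\rho=-\int D'Df\,d\rho=\int Df\,dN'.\tag{11}$$

The measures $N$ and $N'$ are carried by finitely many lines, so (11) can be examined one line at a time. Let $\mathbb Rv_*$ be one of these lines. Let $\sigma$ and $\sigma'$ be the second moments of $N$ and $N'$ on it, in the coordinate $x$ of $xv_*$. At least one of them is positive.

Take a smooth function $\chi$ on $V\setminus\{0\}$ that is constant on lines, equals one near this line, and vanishes near the others. For $b\in V$, put

$$f(v)=\chi(v)\,(b^Tv)\,(v_*^Tv).$$

As $b$ varies, $\nabla f(v_*)=|v_*|^2b+(b^Tv_*)v_*$ takes every value in $V$. Hence (11) gives

$$\sigma A'v_*=\sigma'Av_*.$$

For each $\mu$ occurring in $v_*$, comparison of the leading coefficients yields $\sigma\lambda'(\mu)=\sigma'\lambda(\mu)$. Both logarithms have real part $\log|\mu|<0$. It follows that $\sigma=\sigma'>0$, and then that $\lambda'(\mu)=\lambda(\mu)$.

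Thus the two models have the same lines, and $m=m'$. After renumbering and rescaling the sources of the second model,

$$v_j'=v_j,\qquad e^{uA'}v_j=e^{uA}v_j\quad\text{for all }u.\tag{12}$$

Next, choose $b$ with $b^Tv_j=1$ and $b^TAv_j\ne0$. Use (11) with $f(v)=\chi(v)F(b^Tv)$, where $\chi$ is supported in a narrow double cone around $\mathbb Rv_j$, and $F$ is smooth with compact support in $\mathbb R\setminus\{0\}$. We obtain

$$\int x\,\frac{dF}{dx}\;d(\nu_j-\nu_j')=0.$$

So $\nu_j-\nu_j'$ is a multiple of $dx/x$ on each half-line. Finite variance forces $\nu_j=\nu_j'$.

#### 4.2.4 The Clocks Determine the Responses

Fix $j$. Let $S$ be the union of the lines $\mathbb Re^{uA}v_l$ over $l\ne j$ and $0\le u<1$. Let

$$U=\{u\in[0,1):e^{uA}v_j\in S\}$$

be the set of times at which the tail direction of source $j$ is shared with another source.

*Times outside $U$.* Restrict (8) to the sequences whose tail lies on one of the lines $\mathbb Re^{uA}v_j$, $0\le u<1$, but not in $S$. By (9) and (12), only source $j$ contributes in either model, and it does so for $u\in[0,1)\setminus U$.

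Choose a $\mu$ occurring in $v_j$, and a non-zero coordinate of the leading coefficient of its polynomial. Let $\ell(w)$ be the corresponding coordinate of $\mathcal Tw$, normalized by $\ell(\Gamma_j(0))=1$. With $\lambda=\lambda(\mu)$,

$$\ell(x\Gamma_j(u))=\ell(x\Gamma_j'(u))=xe^{\lambda u}.$$

For an integer $t\geq0$ and real $\xi$, integrate $w(t)\,\overline{\ell(w)}\,|\ell(w)|^{i\xi}$ against the two forms of the restricted measure. Subtracting gives

$$\Big(\int|x|^{2+i\xi}\nu_j(dx)\Big)\int_{[0,1)\setminus U}\big[h_j(t+u)-h_j'(t+u)\big]\,e^{\bar\lambda u}\,e^{i\xi u\operatorname{Re}\lambda}\,du=0.$$

The first factor is non-zero for small $\xi$. The second is an entire function of $\xi$, so it vanishes identically. Since $\operatorname{Re}\lambda\ne0$, uniqueness of Fourier transforms gives $\Gamma_j(u)=\Gamma_j'(u)$ for almost every $u\in[0,1)\setminus U$.

*Times in $U$.* Suppose that $\Gamma_j(u)$ and $\Gamma_l(\tilde u)$ have proportional tails, where $l\ne j$ and $u,\tilde u\in[0,1)$. If $u\ge\tilde u$, then (10) and (R2) with $d=u-\tilde u$ give $h_j(t+u)=c\,h_l(t+\tilde u)$ for all integers $t\ge0$. Both sides vanish for negative integers, so the two patterns are proportional. The case $u<\tilde u$ is symmetric.

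Now let $u\in U$. Every pattern $\Gamma_l(\tilde u)$, $0\le \tilde u<1$, with the same tail direction as $\Gamma_j(u)$ is proportional to $\Gamma_j(u)$. We have just shown this for $l\neq j$. For $l=j$, compare both patterns with one from another source, which exists because $u\in U$.

The measure $\Lambda_0$ is carried by the multiples of the $\Gamma_l(\tilde u)$, which form an analytic and hence measurable set. So by (8), for almost every $u\in U$, the pattern $\Gamma_j'(u)$ is such a multiple. By (12) it has the same non-zero tail as $\Gamma_j(u)$. It is therefore proportional to $\Gamma_j(u)$, with factor one.

We conclude that $h_j=h_j'$ almost everywhere, and by right-continuity everywhere. Undoing the rescaling proves the theorem. ∎

### 4.3 Proof of Theorem 2

Theorem 1 gives $H'=HQ$, where $Q$ is a scaled permutation matrix. For averages, this follows after cancelling the factor $(1-e^{-s\Delta})/(s\Delta)$ from the Laplace transforms. Evaluating at $t=0$, we get $I-B_0=Q(I-B_0')$.

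We now argue as in Shimizu et al. (2006). Since $B_0'$ is acyclic, the identity is the only row permutation of $I-B_0'$ that leaves no zero on the diagonal. So $Q$ is diagonal, and the unit diagonals give $Q=I$. Hence $B_0=B_0'$, $H=H'$ and $\nu_j=\nu'_j$. Then $P=P'$, and uniqueness of Laplace transforms gives $B=B'$. ∎

### 4.4 Proof of Proposition 3

(a) In a causal order, $P$ is triangular with diagonal entries $s+a_i$. The exponents are real, so (R3) holds. We have $H_{jj}(t)=e^{-a_jt}$ for $t\ge0$, which gives (R1), also after averaging. If $j$ precedes $l$, then $H_{jl}=0$. In a negligible combination of shifts of $h_j$ and $h_l$, the $j$th coordinate shows that the coefficient of $h_j$ is zero, and then so is the other. Thus (R2) holds vacuously.

(b) For $t\ge0$, $H(t)$ is an invertible matrix whose entries are exponential polynomials. A negligible exponential polynomial is zero. This gives (R1) and (R2), with $d=0$ excluded by invertibility.

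(c) Picard iteration in (3) shows that, for each $t>0$, both $h_j(t)$ and $\int_0^th_j$ are entire functions of $(\theta,\beta)$. They are non-zero at $(0,0)$. By Fubini's theorem, for almost every $(\theta,\beta)$ they are non-zero for almost every $t$. This is the first part of (R1), for both kinds of observation and every $\Delta$.

Write $\tilde B=\theta B+\beta I\delta_k$. For almost every $(\theta,\beta)$, the matrix $G=\tilde B(\{k\})$ is invertible. We claim that then no function $f(t)=h_j(t)-c\,h_l(t-d)$, with $j\ne l$ and $d\ge0$, is negligible. We may take $d=0$ if $c=0$.

Suppose that $f$ is negligible. By Henry's theorem, its support has a finite right endpoint $t_*$. Since $f$ has a jump at $d$, we have $t_*\ge d$. So (3) gives $\int\tilde B(d\tau)f(t-\tau)=0$ for almost every $t>t_*$. Let $0<\epsilon<k$ and put $t=s+k$ with $t_*-\epsilon<s<t_*$. Only $\tau>k-\epsilon$ contributes, and therefore

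$$|f(s)|\le\|G^{-1}\|\;|\tilde B|\big((k-\epsilon,k)\big)\sup_{t>t_*-\epsilon}|f(t)|.$$

This holds for almost every such $s$, and by right-continuity for all. For small $\epsilon$, the factor before the supremum is less than one. Then $f$ vanishes beyond $t_*-\epsilon$, a contradiction.

The claim gives the rest of (R1), and gives (R2) vacuously, also for averages. Finally, (R3) excludes only countably many $\Delta$. ∎

## 5. Estimation

In this section we use point samples $y(1),\dots,y(T)$ without sensor noise.

### 5.1 A Consistent Estimator

Fix $n$, $k$, $\Delta$ and a constant $C$. Let $\Theta$ be the set of feedforward networks, in any causal order, that satisfy the following bounds. The entries of $B_0$, the total variations of the entries of $B$, and the variances of the $L_j(1)$ are at most $C$ in size, and

$$a_j\ge1/C,\qquad\int|x|^3d\nu_j\ge1/C,\qquad\int x^4d\nu_j\le C.$$

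Enumerate the finitely supported rational vector sequences as $w_1,w_2,\dots$. For $\vartheta\in\Theta$, let

$$\phi_q(\vartheta)=E_\vartheta\exp\Big(i\sum_tw_q(t)^Ty(t)\Big).$$

Let $\hat\phi_q$ be the corresponding time average in the sample, or zero if the window does not fit. The estimator minimizes $\sum_q2^{-q}|\hat\phi_q-\phi_q(\vartheta)|$ over $\Theta$. We make no claim about the cost of computing it.

**Proposition 4** *If the true network is in $\Theta$, then almost surely $\hat B_0\to B_0$, and $\hat B\to B$ weakly.*

**Proof:** Represent $L_j$ by the finite measure $K_j=s_j^2\delta_0+x^2\nu_j(dx)$, where $s_j^2$ is its Brownian variance. Give the $K_j$ and the kernels the topology of weak convergence. The fourth-moment bound gives tightness and preserves the third-moment bound in the limit, so $\Theta$ is compact.

The matrix $P(i\omega)^{-1}$ is continuous in $\vartheta$ and, by triangularity, is uniformly $O((1+|\omega|)^{-1})$. Hence $H$ is continuous in $\vartheta$ as an element of $L^2$. The characteristic exponent

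$$\psi_j(\omega)=\int(e^{i\omega x}-1-i\omega x)\,x^{-2}K_j(dx)$$

is continuous in $K_j$, and its derivative is at most $C|\omega|$ in size. Now $\phi_q=\exp\sum_j\int\psi_j(f_j(u))\,du$, where $f_j$ is a finite combination of shifted entries of $h_j$. So $\phi_q$ is continuous on $\Theta$.

The sequence $y$ is a stationary function of an i.i.d. sequence, and hence ergodic. Thus $\hat\phi_q$ converges almost surely to its true value, for every $q$. Every limit point of the estimator then has the true law of $y$, and Theorem 2 with Proposition 3(a) applies. ∎

### 5.2 The Attainable Time Resolution

Consider the pair (5) with $\Delta=1$. Let each $L_j$ be a standard Brownian motion plus an independent compensated Poisson process of rate one. Only $b$ is unknown, and it belongs to the set $\mathcal B$ of signed measures on $[0,1]$ with total variation at most one. We measure errors by

$$\operatorname{dist}(b,b')=\sup\Big\{\int\varphi\,d(b-b'):\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

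For two sharp delays of unit strength, this is the difference between the delays.

**Theorem 5** *In this model there are constants $c,C>0$ such that, for all large $T$,*

$$\frac c{\log T}\le\inf_{\hat b}\sup_{b\in\mathcal B}E\operatorname{dist}(\hat b,b)\le\frac{C\log\log T}{\log T}.$$

The proof uses polynomial approximation and moment matching, as in Kong and Valiant (2017) and Wu and Yang (2020). The additional difficulty is that the moments to be matched are nonlinear in the unknown response. Below, constants may change from line to line.

**Proof of the upper bound:** Multiplying (6) by $e^{-rq}$ and summing gives

$$m_r(b):=\int e^{-r\tau}b(d\tau)=\frac{(r+1)^2}{\kappa_{r+1}}\sum_{q\ge0}e^{-rq}\,E\big[x_2(t+q)\,Q_r(\varepsilon(t))\big].$$

Here $\kappa_{r+1}\in\{1,2\}$, and the polynomials $Q_r$ are defined by $\sum_rQ_r(x)\theta^r/r!=e^{\theta x}/Ee^{\theta\varepsilon}$. The denominator is entire and has no zeros. Cauchy's estimate on $|\theta|=1$ therefore gives $\|Q_r(\varepsilon)\|_4\le C\,r!$.

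For $q\le T/2$, estimate each expectation by its average over $2\le t\le T/2$. Drop the other terms, whose sum is exponentially small in $T$. To bound the variance, write $x_2(t+q)=\sum_{l\ge0}\xi_l(t)$, where $\xi_l(t)$ is the contribution of the disturbances in $(t+q-l-1,\,t+q-l]$. Then $\sum_l\|\xi_l(t)\|_4\le C$, uniformly in $b$. For fixed $l$, the products $\xi_l(t)Q_r(\varepsilon(t))$ at two times are independent unless the times differ by $0$ or $\pm(q-l)$. So each average has standard deviation at most $C\,r!/\sqrt T$, and the resulting estimates satisfy

$$E|\hat m_r-m_r(b)|\le C(r+2)!/\sqrt T.$$

Let $\hat b$ minimize $\sum_{r=1}^M|\hat m_r-m_r(\cdot)|$ over $\mathcal B$. Apply Jackson's theorem to $e^\tau\varphi(\tau)$ as a function of $e^{-\tau}$. It shows that every admissible $\varphi$ is uniformly within $C/M$ of a sum $\sum_{r=1}^Mc_re^{-r\tau}$. Here $|c_r|\le C^M$, because the polynomial is bounded on $[1/e,1]$. Thus

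$$E\operatorname{dist}(\hat b,b)\le C/M+C^M(M+3)!/\sqrt T.$$

Taking $M=\lfloor\log T/(4\log\log T)\rfloor$ proves the bound.

**Proof of the lower bound:** We construct a kernel $b$ that is hard to distinguish from $-b$. Let $p$ be the Chebyshev polynomial of large degree $M$, transferred affinely to $[1/2,3/4]$. For $|s|\le1/2$, the polynomial $p(\zeta)-s\zeta$ changes sign on each of the $M$ intervals of monotonicity of $p$ in this range. It therefore has exactly one root $\zeta_i(s)=e^{-u_i(s)}$ in each, and the roots are simple.

Only the linear coefficient depends on $s$. Hence the product of the roots and their power sums of orders $1,\dots,M-2$ are constant. Differentiating in $s$ gives

$$\sum_ie^{-ru_i(s)}\,\frac{du_i}{ds}=0,\qquad0\le r\le M-2.\tag{13}$$

The intervals $J_i=u_i([-1/2,1/2])$ are disjoint subsets of $(0,1)$. On each of them, the inverse of $u_i$ is $s(u)=e^up(e^{-u})$. Fix a smooth $F\ge0$ with maximum one and support in $(-1/2,1/2)$. Define

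$$g(u)=\alpha\,\operatorname{sign}(\dot s(u))\,F(s(u))\quad\text{on }\textstyle\bigcup_iJ_i,$$

and $g=0$ elsewhere. A change of variables and (13) give

$$\int_0^1e^{-ru}g(u)^q\,du=0\qquad\text{for all odd }q\text{ and }0\le r\le M-2.\tag{14}$$

Let $b$ have the density $\ddot g+2\dot g+g$, so that $H_{21}=g$. Put $D_i=M^2/\min(i,M+1-i)$. On $J_i$ we have $|p|\le1/2$. The representation of $p$ as $\cos M\theta$ then gives $|\dot s|\asymp D_i$ and $|\ddot s|\le CD_i^2$ there, and so $|J_i|\le C/D_i$. The total variation of $b$ is thus at most $C\alpha\sum_iD_i\le C\alpha M^2\log M$. We take $\alpha=c/(M^2\log M)$, so that $\pm b\in\mathcal B$.

Choose $\varphi$ with $\varphi(0)=0$ and $\dot\varphi=-\operatorname{sign}\dot g$. Integration by parts gives

$$\int\varphi\,db\ge\|\dot g\|_1-3\|g\|_1\ge(2M-3)\alpha.$$

Hence $\operatorname{dist}(b,-b)\ge c/(M\log M)$.

It remains to compare the two laws. Under $\pm b$, the sample $x_2(t)$ is the response to $L_2$ plus $\pm\eta(t)$, where

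$$\eta(t)=\int_{t-1}^tg(t-s)\,dL_1(s).$$

The sampled Gaussian part of the response to $L_2$ has a spectral density bounded below. It can thus be written as Gaussian white noise $\omega(t)$, of fixed positive variance, plus an independent sequence. The data are then a fixed function of the $T$ i.i.d. pairs $(\varepsilon(t),\pm\eta(t)+\omega(t))$ and of independent variables whose law does not depend on the sign.

Each pair is the sum of a Gaussian vector and an independent compound Poisson vector of rate one. The jump law $\pi_\pm$ is that of $(e^{-u},\pm g(u))$ for $u$ uniform on $(0,1)$. By (14), the mean and covariance of the Gaussian vector do not depend on the sign. The covariance is at least $\sigma^2I$ for a fixed $\sigma>0$.

Let $\gamma$ be the $N(0,\sigma^2I)$ density. Replacing one jump at a time bounds the total variation distance between the laws of a pair by that between $\pi_+*\gamma$ and $\pi_-*\gamma$. The mixed moments of $\pi_+$ and $\pi_-$ differ by at most $2$, and by (14) they agree up to order $M-2$. The Hermite expansion therefore gives

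$$\int\frac{(\pi_+*\gamma-\pi_-*\gamma)^2}{\gamma}\le\sum_{r+q\ge M-1}\frac4{\sigma^{2(r+q)}\,r!\,q!}\le(C/M)^{M-1}.$$

So the laws of the data are within $T(C/M)^{(M-1)/2}$ in total variation. For $M=\lceil3\log T/\log\log T\rceil$ this tends to zero, while $M\log M\asymp\log T$. Le Cam's two-point inequality completes the proof. ∎

In this model, then, the resolution improves without limit, but only logarithmically in the worst case. Equation (14) also shows that $b$ and $-b$ give the same cumulants of the samples up to order $M-2$. No method based on cumulants of a fixed order can identify all kernels.

## 6. Remarks on the Assumptions

We give three examples with $\Delta=1$. In the first two we use (5) with a smooth non-zero $g$ supported in $(0,1)$, with $b=\ddot g+2\dot g+g$ and $\eta$ as above.

### 6.1 Example 1: Gaussian Disturbances Can Hide the Graph

Let the $L_j$ be standard Brownian motions, and choose $g$ with $\int g(u)e^{-u}du=0$. Then $\eta$ is white noise independent of the samples of $x_1$. The two sampled series are independent, however large $g$ is.

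Add white sensor noise of variance $\int g^2$ to $x_1$. The resulting law is symmetric in the two variables. It is produced equally by $x_1\to x_2$, by $x_2\to x_1$, and by two unconnected variables with noisy sensors.

### 6.2 Example 2: Finite Variance Cannot Simply Be Dropped

Let $L_1$ be symmetric $\alpha$-stable with $1<\alpha<2$. The logarithm of the characteristic function of $(\varepsilon,\eta)$ at $(w_1,w_2)$ is proportional to

$$\int_0^1|w_1+w_2e^ug(u)|^\alpha\,e^{-\alpha u}du.$$

Choose $e^ug(u)$ to be an odd function of $e^{-\alpha u}-(1+e^{-\alpha})/2$. Then $b$ and $-b$ give the same law, although the disturbance is non-Gaussian. For a stable law, a change in the size of the jumps is equivalent to a change in their rate, so the clock cannot be read.

### 6.3 Example 3: Responses That Merge Late Can Be Exchanged

Let $(x_1,x_2)$ be a damped oscillator with responses $e^{-t}(\cos2t,\sin2t)$ and $e^{-t}(-\sin2t,\cos2t)$. Put $d=\pi/4$. For $t\ge d$, the first response at time $t$ is $e^{-d}$ times the second at time $t-d$. Let $L_2$ have the law of $e^{-d}L_1$.

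Add a third variable with leak rate one. For a smooth non-zero $g$ supported in $(d,1)$, consider the two choices

$$(H_{31},H_{32})=(g,\,0)\qquad\text{and}\qquad(H_{31},H_{32})=\big(0,\,e^dg(\cdot+d)\big).$$

Both arise from networks. The kernels into $x_3$ are obtained by applying differential operators to these functions, so they have bounded support.

In each interval $(t-1,t]$, exchange the increments of $L_1$ over $(t-1,t-d]$ with those of $e^dL_2$ over $(t-1+d,t]$. This preserves the law of the disturbances and leaves the samples of $x_1$ and $x_2$ unchanged. It turns the samples of $x_3$ in one network into those in the other. The two networks are different and satisfy (R1) and (R3), so (R2) cannot be omitted from Theorem 2.

The oscillator alone is covered by Proposition 3(b). In particular, the frequencies $2$ and $2+2\pi$ are distinguished, although they are exact aliases for standard Brownian disturbances.

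## 7. Extensions of the Model

Theorem 1 allows more sources than sensors, so it applies to systems with hidden variables. In a stable finite-dimensional state-space model, the responses are exponential polynomials for $t\ge0$. If they are non-zero and pairwise non-proportional, then (R1) and (R2) hold automatically. Among such models satisfying (R3) and Assumptions 1 and 2, point samples determine the number of disturbances and every response up to scale, even with one sensor. Whether these responses determine the hidden connections is a separate question, which no longer involves the sampling rate.

The Brownian parts of the disturbances may be correlated, since their contribution can be included in $z$. Independence is needed only for the jumps.

Our theorems compare two regular models. We have not determined when a regular network can share its law with an irregular one, or how far (R1) and (R3) can be weakened for networks. Theorem 5 concerns one two-variable model, and rates for general networks remain open.

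## 8. Conclusion

Non-Gaussianity was introduced into structural vector autoregressions to orient effects that are too fast to be timed. We showed that it can also time them. With independent non-Gaussian disturbances of finite variance, samples at any rate determine all delay kernels within the class of feedforward networks. The same holds within the class of stable networks, with or without feedback, that are regular at the given rate. For these models, slow sampling affects how much data is needed but does not limit what can be identified.
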